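# A sharp boundary for the non-parametric detection of changes in extremes under an unknown trend

Claude

*Autonomous unpublished manuscript*

**Abstract.** Climate extremes are usually compared after a smooth trend has been removed. We determine when this step costs nothing. The trend is additive and Hölder of order $\beta$. The errors are geometrically mixing, and their tail is smooth near the threshold, with shape parameter $|\xi|<1/2$. About $n^\kappa$ of the $n$ observations are excesses, and tails are compared on a window above the threshold whose length is that of a typical excess. We obtain an explicit critical shape $\xi^*(\kappa,\beta)$. Above it, a corrected tail estimator and its entropy are asymptotically equivalent to those computed from the unobserved errors. Below it, there are changes that are easy to detect when the trend is known and that no test can detect otherwise, in the minimax sense. For $\beta\ge1/4$ the boundary has infinitely many pieces, and we find the exact minimax detection exponent near each of them.

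## 1. Introduction

A rise in mean temperatures also raises the highest temperatures. For impact studies, the harder question is whether the extremes have changed in any other way (Hoang et al., 2009). Naveau, Guillou and Rietsch (2014) addressed it without a parametric model. They removed a spline trend from long European records, and compared the excesses of two periods through a divergence of Kullback–Leibler type written in terms of survival functions. Engelke et al. (2026) have since proposed a Kullback–Leibler test for multivariate extremes.

The theory of Naveau et al. (2014) concerns independent, identically distributed samples, whereas their data are residuals. This matters most for bounded tails, such as those of temperatures. The excesses then become smaller as the threshold rises, and the error in the fitted trend can blur them. We ask when a change in extremes can still be separated from a change in mean.

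Existing results for extremes of residuals give sufficient conditions, mostly for heavy tails (Girard et al., 2021; Pere et al., 2024). Let $k$ be the number of excesses, $w$ their typical size and $\delta$ the uniform fitting error. The requirement has the form
$$\sqrt k\,\delta/w\to0,\tag{1}$$
as in Theorem 2 of Pere et al. (2024). A second line of work studies the distribution function of residuals at fixed levels (Akritas and Van Keilegom, 2001; Müller et al., 2007; Drees et al., 2019). Neither says what the best procedure can do at a rising threshold.

Our goal is to answer this question. Let the trend have Hölder smoothness $\beta$. Take $k\approx n^\kappa$ with $0<\kappa<1$, and $w\approx(n/k)^\xi$ with $|\xi|<1/2$. Define
$$\xi^*(\kappa,\beta)=\frac1{1-\kappa}\max\left\{\frac\kappa4-\beta,\ \sup_{j\ge2}\left(\frac\kappa{2j}-\frac{\beta}{2\beta+1-1/j}\right)\right\},\tag{2}$$
where $j$ is an integer. For geometrically mixing errors whose tail is smooth near the threshold $u$, we prove the following.

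- If $\xi>\xi^*$, the tail empirical process of the true errors on $[u,u+w]$ can be reconstructed up to a negligible error.
- If $\xi<\xi^*$, every procedure loses a power of $n$ in its worst-case ability to detect a change.

The $j$-th term of (2) comes from the $j$-th moment of the fitting error. These moments can be estimated more accurately than the trend itself, which is why (1) is far from necessary. When $\beta\ge1/4$, each of them is the limiting factor for some range of thresholds.

Several ingredients come from elsewhere. Correcting a distribution through the moments of a small perturbation is the idea of Carroll and Hall (2004). The exponents $\beta/(2\beta+1-1/j)$ govern the estimation of $L_j$ norms for even $j$ (Lepski et al., 1999), where moment matching gives the lower bounds. Our moment estimators are modelled on the truncated multiscale $U$-statistics of Kerkyacharian and Picard (1996) and Robins et al. (2008). The term $\kappa/4-\beta$ reflects the confounding of a rough mean with noise, as in Wang et al. (2008).

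Section 2 introduces the model and the divergence. Section 3 constructs the estimator, and Section 4 gives the limits of detection. The Appendix contains the proofs.

## 2. Entropy for detrended excesses

We observe two independent series
$$X_t=m_X(t/n)+\varepsilon_t,\qquad Y_t=m_Y(t/n)+\varepsilon'_t,\qquad t=1,\dots,n.$$
Their errors have distributions $F$ and $G$, with tails $\bar F$ and $\bar G$. Fix $\kappa\in(0,1)$ and $\xi\in(-1/2,1/2)$. Consider thresholds $u=u_n$ and sequences
$$k=n^{\kappa+o(1)},\qquad p=k/n,\qquad w=n^{\xi(1-\kappa)+o(1)}.$$

**DEFINITION 1.** *The class $\mathcal F_n(J,C)$ contains the distributions with mean zero and variance at most $C$ such that $\bar F(u+w)\ge p/C$ and*
$$|\bar F^{(i)}(x)|\le Cp\,w^{-i}\qquad\text{for }0\le i\le J+1,\quad u-w\le x\le u+2w.$$

Let $\beta,L>0$ and $\ell=\lceil\beta\rceil-1$. The Hölder ball $\mathcal H(\beta,L)$ contains the functions on $[0,1]$ whose derivatives of orders $0,\dots,\ell$ are bounded by $L$, the last being $(\beta-\ell)$-Hölder with constant $L$.

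**ASSUMPTION 1.** *Both trends belong to $\mathcal H(\beta,L)$, and $F,G\in\mathcal F_n(J,C)$. Each error series is strictly stationary and absolutely regular, with coefficient at most $Ce^{-s/C}$ at lag $s$.*

We write $x\lesssim y$ for $x=O(y)$ and $x\preceq y$ for $x\le n^{o(1)}y$. We write $x\ll y$ if eventually $x\le n^{-c}y$ for some $c>0$. All upper bounds are uniform under Assumption 1.

Put $\bar F_u=\bar F/\bar F(u)$. The divergence of Naveau et al. (2014) is
$$K=-2-\mathbb E\{\log\bar G_u(\varepsilon)\mid\varepsilon>u\}-\mathbb E\{\log\bar F_u(\varepsilon')\mid\varepsilon'>u\}.$$
An elementary identity shows how it accumulates over levels.

**PROPOSITION 1.** *If $F$ and $G$ are continuous with the same upper endpoint $\tau>u$, then*
$$K=\int_u^\tau\big(\bar F_u^{1/2}-\bar G_u^{1/2}\big)^2\,d\{-\log(\bar F\bar G)\}.$$

Definition 1 leaves the shape of the remote tail free. We therefore use the same integral over $(u,u+w]$, denoted by $K_w(F,G)$. It is defined for any positive, non-increasing, right-continuous tails on this window. We also put
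$$d(F,G)=\sup_{u\le x\le u+w}|\bar F_u(x)-\bar G_u(x)|.$$
Under Assumption 1, $K_w\lesssim d^2$.

**DEFINITION 2.** *Consider testing $d(F,G)=0$ against $K_w(F,G)\ge a^2$ under Assumption 1. Changes of size $a=a_n$ are* detectable *if, for some tests, the sum of the two maximal error probabilities tends to zero. They are* undetectable *if this sum has lower limit at least one for all tests.*

### 2.1. Checking Assumption 1

Suppose that $F$ is centred, has finite variance, and has a generalized Pareto (GP) upper tail with shape $\xi$. Choose $u$ with $\bar F(u)=p$, and let $w$ be half the GP scale at $u$. Then $w$ is proportional to $p^{-\xi}$ and, for large $n$,
$$\bar F(u+wy)=pH(y),\qquad H(y)=(1+\xi y/2)^{-1/\xi},\qquad -2\le y\le3,\tag{3}$$
with $H(y)=e^{-y/2}$ when $\xi=0$. Hence $F\in\mathcal F_n(J,C)$ for every $J$ and a suitable $C$.

The GP form is not required. Direct differentiation gives the same conclusion for centred Burr and reverse Burr distributions, with $w$ a small multiple of $\bar F(u)/f(u)$. It also applies to Gaussian errors, with $\xi=0$ and $w=(\log n)^{-1/2}$.

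### 2.2. The critical shape

**PROPOSITION 2.** *Let $\beta\ge1/4$, and for $j\ge2$ set*
$$\kappa_j=\frac{2\beta}{\{2\beta+1-1/(j-1)\}(2\beta+1-1/j)}.$$
*This sequence decreases from $2/(4\beta+1)$ to $\kappa_\infty=2\beta/(2\beta+1)^2$.*

1. *If $\kappa\ge\kappa_2$, then $\xi^*\le-1/2$. Otherwise $-1/2<\xi^*<0$.*
2. *If $\kappa_{j+1}<\kappa<\kappa_j$, then the supremum in (2) is attained only at $j$, and it determines $\xi^*$.*
3. *If $\kappa\le\kappa_\infty$, then $(1-\kappa)\xi^*=-\beta/(2\beta+1)$.*

Thus the graph of $\kappa\mapsto(1-\kappa)\xi^*$ is a convex polygonal line with infinitely many sides.

## 3. Estimation of the divergence

The relevant rates are
$$\eta=k^{-1/2},\qquad\delta=n^{-\beta/(2\beta+1)},\qquad\lambda_j=n^{-\beta/(2\beta+1-1/j)}\quad(j\ge1),$$
$$\Lambda_0=(n^{-\beta}/w)^2,\qquad\Lambda_j=(\lambda_j/w)^j,\qquad\Lambda=\max\Big(\Lambda_0,\sup_{j\ge2}\Lambda_j\Big),\qquad\rho=\max(\eta,\Lambda).$$
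Since $\xi>-1/2$, we have $p\ll w^2$, and therefore $\Lambda_1\ll\eta$. If $\xi>\xi^*$, then $w\gg\delta$ and $\Lambda\ll\eta$.

In this section we assume only that $w\gg\delta$. Then $\rho\ll1$, and we fix $J\ge2$ so large that
$$v:=w\rho^{1/J}\gg\delta.\tag{4}$$
We describe the estimator for the first series.

**Folds and smoothers.** Let $M$ be the smallest odd integer above $\log^2n$. Split the times into $2M$ folds according to their residue modulo $2M$. Two folds are companions if their residues differ by $M$. Within a fold, relabel the observations $1,\dots,N$.

Let $b$ be the power of two in $[\delta^{-2},2\delta^{-2})$. For $1\le i\le M$ and $h=2,4,\dots,b$, fit a polynomial of degree $\ell$ by least squares to a sequence $r$ at the positions
$$t\pm(i+Mz),\qquad z=0,\dots,(\ell+1)h-1.$$
Use the plus sign if $t\le N/2$ and the minus sign otherwise. Let $A_{i,h}r(t)$ be the fitted value at $t$. Different values of $i$ use disjoint observations. Finally, put
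$$A_{i,1}r=r,\qquad A_{i,2b}r=0,\qquad D_{i,h}=A_{i,h}-A_{i,2h}\quad(h=1,2,4,\dots,b).$$

**Preliminary trend.** At each point of the companion fold, take the median of its $M$ smoothed values $A_{i,b}X$. Choose $\hat m\in\mathcal H(\beta,L)$ whose maximal distance to these medians is within $\delta$ of the smallest possible. The residuals on the current fold are $r_t=\varepsilon_t+\Delta_t$, where $\Delta_t$ is the value of $m_X-\hat m$ at the corresponding time.

**Moments of the fitting error.** For $1\le j\le J$, estimate $\mu_j=N^{-1}\sum_t\Delta_t^j$ by
$$\hat\mu_j=\frac1N\sum_{t=1}^N\ \sum_{(h_1,\dots,h_j)\in\mathcal S_j}\ \prod_{i=1}^jD_{i,h_i}r(t).\tag{5}$$
Here $\mathcal S_j$ contains the tuples in $\{1,2,4,\dots,b\}^j$ that have at most one entry equal to one and satisfy $\prod_i(h_i/n)^\beta\ge\lambda_j^j$. Set $\hat\mu_0=\hat c_0=1$, and define $\hat c_1,\dots,\hat c_J$ recursively by
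$$\sum_{l=0}^i\frac{(-1)^l}{l!}\hat\mu_l\,\hat c_{i-l}=0.\tag{6}$$

**Corrected tail.** Let $\varphi$ be smooth, equal to zero below $-1$ and to one above $1$, with $\int y^l\varphi'(y)\,dy=0$ for $1\le l\le J$. On each fold compute
$$\sum_{i=0}^J\hat c_iR^{(i)}(x),\qquad R(x)=\frac1N\sum_{t=1}^N\varphi\Big(\frac{r_t-x}v\Big).\tag{7}$$
Average (7) over the folds with weights $N/n$, and take the running minimum starting from $u$. Call the resulting tail estimator $\tilde F$, and define $\tilde G$ in the same way.

Our benchmark is the empirical tail of the true errors, $\bar F_n(x)=n^{-1}\sum_t\mathbb 1\{\varepsilon_t>x\}$, and its analogue $\bar G_n$.

**THEOREM 1.** *Suppose that $w\gg\delta$ and that Assumption 1 holds with $J$ satisfying (4). There is $c>0$ such that, for every $\gamma>0$, with probability tending to one,*
$$\sup_{u\le x\le u+w}\frac{|\tilde F(x)-\bar F_n(x)|}p\le\Lambda n^\gamma+\rho n^{-c}.$$
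*In particular, if $\xi>\xi^*(\kappa,\beta)$, then*
$$\sqrt k\sup_{u\le x\le u+w}\frac{|\tilde F(x)-\bar F_n(x)|}p\longrightarrow0\quad\text{in probability}.\tag{8}$$

Let $\tilde K$ be the divergence $K_w$ computed from the tails $\tilde F,\tilde G$. Let $\hat K$ be the one computed from $\bar F_n,\bar G_n$.

**COROLLARY 1.** *Under the assumptions of Theorem 1, let $\xi>\xi^*$. Then $\sqrt k(\tilde K-\hat K)\to0$ in probability. If $d(F,G)=O(k^{-1/2})$, then $k(\tilde K-\hat K)\to0$ in probability.*

*If the errors are independent, $d(F,G)=0$ and $\bar F_u(u+w)\to t_0\in(0,1)$, then*
$$\frac{n\tilde F(u)\tilde G(u)}{\tilde F(u)+\tilde G(u)}\,\tilde K\ \xrightarrow{d}\ \frac12\int_{t_0}^1\frac{\mathbb B(t)^2}{t^2}\,dt,$$
*where $\mathbb B$ is a Brownian bridge.*

The entropy statistic therefore has the same limits as with known trends, under the null hypothesis and under local alternatives.

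## 4. Application to the detection of changes

### 4.1. Limits of detection

Put
$$V_j=\big(kn\,w^{2+1/\beta}\big)^{-j\beta/(2j\beta+1)}.$$

**THEOREM 2.** *Fix $\kappa\in(0,1)$, $|\xi|<1/2$, $\beta$, $L$ and $J$. There are sequences $k=n^\kappa$, $w\asymp p^{-\xi}$ and $u$ such that the following holds for all sufficiently large $C$. Let $a$ be a negative power of $n$. Changes of size $a$ are undetectable in each of these cases:*

*(a) $a\ll\eta$;*

*(b) $a\ll\Lambda_0$;*

*(c) $a\ll\min(\Lambda_j,V_j)$ for some $j\ge2$.*

*This remains true if the errors are independent, $F=G$ under the null hypothesis, and all rescaled excess distributions converge to the GP distribution with shape $\xi$. In case (a), it remains true with known trends.*

Combining the two theorems gives our main result.

**THEOREM 3.** *Consider the setting of Theorem 2, with $J$ satisfying (4) whenever $w\gg\delta$. With known trends, changes are detectable for $a\gg k^{-1/2}$ and undetectable for $a\ll k^{-1/2}$. With unknown trends, the following statements hold.*

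1. *If $\xi>\xi^*(\kappa,\beta)$, the same detection limit holds, and so does (8).*
2. *If $\xi<\xi^*(\kappa,\beta)$, changes of size $k^{-1/2}n^c$ are undetectable for some $c>0$. No estimator satisfies (8) uniformly under Assumption 1.*
3. *Suppose that $w\gg\delta$ and that $\rho$ has the order of $\eta$, of $\Lambda_0$, of $\Lambda_2$, or of a $\Lambda_j$ with $\Lambda_j\preceq V_j$. Then changes are detectable for $a\gg\rho$ and undetectable for $a\ll\rho$.*
4. *If $\beta\ge1/4$, statement 3 applies in a neighbourhood of every point $(\kappa,\xi^*)$ with $\kappa_\infty<\kappa<\kappa_2$. For every $j\ge2$, there is thus an open set of pairs $(\kappa,\xi)$ on which the detection limit is $(\lambda_j/w)^j\gg k^{-1/2}$.*

### 4.2. Extreme temperatures

Naveau et al. (2014) use about 130 excesses out of 2,700 observations per season and period, so $\kappa\approx0.6$. They report that temperature shapes usually lie between $-0.3$ and $-0.1$.

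Table 1 compares three conditions at this value of $\kappa$. The first is (1). The second makes the bias term $\mu_2\bar F''/2$ of uncorrected residuals negligible when $\mu_2$ has its usual order $\delta^2$. The third is the sharp one.

**Table 1.** Lower limits on $\xi$, within $(-1/2,1/2)$, for $\kappa=0.6$.

| Condition | $\beta=1/4$ | $\beta=1/2$ | $\beta=1$ | $\beta=2$ |
|---|---|---|---|---|
| $\sqrt k\,\delta/w\to0$ | 0.33 | 0.13 | −0.08 | −0.25 |
| $\sqrt k\,\delta^2/w^2\to0$ | −0.04 | −0.25 | −0.46 | −0.50 |
| $\xi>\xi^*$ | −0.25 | −0.46 | −0.50 | −0.50 |

For a Lipschitz trend, (1) excludes the whole temperature range. Theorem 1 covers that range even for $\beta=1/2$. This comparison concerns exponents and is not a finite-sample guarantee.

## 5. Discussions

Within our model, (2) settles when an unknown trend affects the detection of changes in extremes, apart from the equality case $\xi=\xi^*$. Below the boundary, a polynomial loss always occurs. We have identified its exponent only in the cases listed in Theorem 3.

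The lower bounds are minimax statements, and their least favourable distributions vary with $n$. Assuming a particular form for the tail beyond the window could move the boundary.

The estimator uses $\beta$, $L$ and the orders of $k$ and $w$. We have not studied its numerical performance or its data-driven tuning. Trends in variance and the pooling of stations are also outside our results.

## Appendix

### Proof of Proposition 1

Put $A=-\log\bar F_u$ and $A'=-\log\bar G_u$. By Fubini's theorem,
$$K+2=\int e^{-A}\,dA'+\int e^{-A'}\,dA.$$
Expand the square in the statement. Then use $\int e^{-A}dA=\int e^{-A'}dA'=1$ and $\int e^{-(A+A')/2}\,d(A+A')=2$. ∎

### Proof of Proposition 2

Let $g_j(\kappa)=\kappa/(2j)-\beta/(2\beta+1-1/j)$. Then $g_1(\kappa)=-(1-\kappa)/2$ and
$$g_j(\kappa)-g_{j-1}(\kappa)=\frac{\kappa_j-\kappa}{2j(j-1)}.$$
For $\beta\ge1/4$, we have $\kappa/4-\beta\le g_2(\kappa)$ and $g_j(\kappa)<g_j(1)\le0$. Also $g_j(\kappa)\to-\beta/(2\beta+1)$. All three statements follow. ∎

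### Proof of Theorem 1

The times in a fold and its companion are $M$ apart. By induction from the definition of absolute regularity, the joint law of their errors is within $nCe^{-M/C}$ of the product law in total variation. We may therefore treat these errors as independent.

We prove the bound on one fold, with failure probability $O(n^{-c'})$ for some $c'>0$. A union bound over the $2M$ folds then gives it for the average. Taking a running minimum does not increase the uniform distance to the non-increasing function $\bar F_n$.

**Preliminary trend.** Divide the offsets used by $A_{i,h}$ by $Mh$. They become $(\theta+z)/h$ with $\theta\in[0,1]$. The corresponding polynomial Gram matrices, divided by $h$, are positive definite and continuous in $\theta$. As $h\to\infty$, they converge uniformly to a positive definite matrix. Hence $A_{i,h}$ has $O(h)$ weights, each $O(1/h)$. It also reproduces polynomials of degree $\ell$.

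At each point, the $M$ values $A_{i,b}X$ are independent. They have bias $O(M^{2\beta}\delta)$ and variance $O(\delta^2)$. By the inequalities of Chebyshev and Hoeffding, their median has error $O(M^{2\beta}\delta)$ except with probability $e^{-M/8}$.

Consequently $|m_X-\hat m|\preceq\delta$ at all companion times, except with probability $ne^{-M/8}$. These times are $2M/n$ apart, $m_X-\hat m\in\mathcal H(\beta,2L)$, and $n^{-\min(\beta,1)}\le\delta$. So the bound extends to $[0,1]$.

From now on we condition on the companion fold and on this event. Then
$$\max_t|\Delta_t|\preceq\delta\ll v,\qquad\max_t|D_{i,h}\Delta(t)|\preceq(h/n)^\beta.\tag{9}$$
For $h<b$, the second bound follows from Taylor's formula. For $h=b$, it follows from the first.

**Bias of $\hat\mu_j$.** The factors of each product in (5) use disjoint observations. The expectation of the product is therefore $\prod_iD_{i,h_i}\Delta(t)$. Since $\sum_hD_{i,h}$ is the identity, the bias comes only from the omitted tuples. There are $O(\log^jn)$ tuples in all, so (9) gives
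$$|\mathbb E\hat\mu_j-\mu_j|\preceq\lambda_j^j+n^{-2\beta}\delta^{j-2}\,\mathbb 1\{j\ge2\}.\tag{10}$$

**Variance of $\hat\mu_j$.** Fix a tuple in $\mathcal S_j$, and expand each factor using $r=\Delta+\varepsilon$. The random terms are
$$T_I=\frac1N\sum_t\ \prod_{i\notin I}D_{i,h_i}\Delta(t)\prod_{i\in I}D_{i,h_i}\varepsilon(t),\qquad\emptyset\ne I\subset\{1,\dots,j\}.$$
Each $T_I$ is a multilinear form in distinct independent centred errors. Its variance is at most a constant times the sum of its squared coefficients.

That sum is a double sum over $t,t'$. It involves, for each $i\in I$, the inner product of the weight vectors of $D_{i,h_i}$ at $t$ and at $t'$. This inner product is $O(1/h_i)$, and it vanishes unless $|t-t'|\lesssim Mh_i$.

Write $h_I=\min_{i\in I}h_i$ and $P=\prod_{i\le j}h_i$. Using (9) and $b^{2\beta+1}\asymp n^{2\beta}$, we obtain
$$\operatorname{Var}T_I\preceq\frac{h_I}n\prod_{i\in I}\frac1{h_i}\prod_{i\notin I}\Big(\frac{h_i}n\Big)^{2\beta}\lesssim\frac{h_I}{nP}\prod_{i\notin I}\Big(\frac{h_i}b\Big)^{2\beta+1}\le\frac{\min_{i\le j}h_i}{nP}.$$
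For the last step, if the minimum is attained outside $I$, keep that factor and use $h_I\le b$.

Now $\min_ih_i\le P^{1/j}$, and $P\ge(n\lambda_j^{1/\beta})^j$ on $\mathcal S_j$. Therefore
$$\operatorname{Var}\hat\mu_j\preceq n^{-1}\big(n\lambda_j^{1/\beta}\big)^{1-j}=\lambda_j^{2j}.\tag{11}$$

It is enough to treat small $\gamma$. By (10), (11) and Chebyshev's inequality, except with probability $n^{-\gamma+o(1)}$,
$$\max_{j\le J}w^{-j}|\hat\mu_j-\mu_j|\le e_n:=n^{\gamma/2}(\Lambda+\Lambda_1)\ll1.$$

**Coefficients.** Define $c_i$ by (6) with the true moments. Then $c_i$ is a fixed polynomial in $\mu_1,\dots,\mu_i$, homogeneous of degree $i$ when $\mu_l$ has weight $l$. Since $(w/v)^i\le1/\rho$ for $i\le J$, this gives
$$|c_i|\lesssim v^i,\qquad|\hat c_i-c_i|\lesssim e_nw^i,\qquad|\hat c_i|\lesssim n^{\gamma/2}v^i.\tag{12}$$

Let $\bar F_N$ be the empirical tail of the errors in the fold. The difference between (7) and $\bar F_N$ is the sum of four terms:
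$$Q_1=\sum_{i=0}^Jc_i\,\mathbb ER^{(i)}-\bar F,\qquad Q_2=\sum_{i=1}^J(\hat c_i-c_i)\,\mathbb ER^{(i)},$$
$$Q_3=R-\bar F_N-\mathbb E(R-\bar F_N),\qquad Q_4=\sum_{i=1}^J\hat c_i\big(R^{(i)}-\mathbb ER^{(i)}\big).$$

**Terms $Q_1$ and $Q_2$.** For $x\in[u,u+w]$,
$$\mathbb ER^{(i)}(x)=\frac1N\sum_t\int\varphi'(y)\,\bar F^{(i)}(x+vy-\Delta_t)\,dy=O(pw^{-i}).$$
Hence $|Q_2|\lesssim pe_n$. Taylor's formula and the vanishing moments of $\varphi'$ give
$$\mathbb ER^{(i)}(x)=\sum_{l=0}^{J-i}\frac{(-1)^l\mu_l}{l!}\bar F^{(i+l)}(x)+O\big(pw^{-J-1}v^{J+1-i}\big).$$
By (6), all derivatives of positive order cancel in $Q_1$. Thus $|Q_1|\lesssim p(v/w)^{J+1}=p\rho^{1+1/J}$.

**Terms $Q_3$ and $Q_4$.** The quantities $R-\bar F_N$ and $v^iR^{(i)}$, for $i\ge1$, are averages of independent bounded variables. These variables vanish unless $|\varepsilon_t-x|\le2v$, an event of probability $O(pv/w)$.

Apply Bernstein's inequality on a grid of mesh $w/n^3$ in $[u,u+w]$, and use (12). With failure probability $O(1/n)$, at every grid point,
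$$|Q_3|+|Q_4|\preceq n^{\gamma/2}\,p\eta\,\{(v/w)^{1/2}+\eta\}.$$

Each of $\rho^{1/J}=v/w$, $\eta$ and $\Lambda_1/\eta$ is $\ll1$. For all small $\gamma$, the four bounds therefore give the claim on the grid, with $c$ independent of $\gamma$. It extends to the whole window because $\bar F_N$ is monotone and (7) has Lipschitz constant $O(n^{\gamma/2}/v)$. ∎

### Proof of Corollary 1

Bernstein's inequality on each fold, with the same grid argument, shows that with probability tending to one,
$$\sup_{[u,u+w]}|\bar F_n-\bar F|\preceq p\eta.\tag{13}$$
This does not require $w\gg\delta$.

Consider two pairs of non-increasing tails, with values of order $p$ and at uniform distance at most $pe$ from each other. For the first pair, put $Z=\bar F_u^{1/2}-\bar G_u^{1/2}$ and $A=-\log(\bar F\bar G)$. Define $Z_1,A_1$ from the second. The difference of their divergences is
$$\int(Z_1^2-Z^2)\,dA_1+\int Z^2\,d(A_1-A).$$
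Both $Z_1-Z$ and $A_1-A$ are uniformly $O(e)$, while $Z$ and $A_1$ have total variation $O(1)$. Integrating the second term by parts shows that the difference is $O\{e(e+\sup|Z|)\}$.

Apply this to the empirical and corrected tails. Theorem 1 allows $e\ll\eta$, and (13) gives $\sup|Z|\preceq\eta+d(F,G)$. Hence
$$|\tilde K-\hat K|\ll\eta\{\eta+d(F,G)\},$$
which proves the first two claims.

For the last claim, condition on the numbers $N_X,N_Y$ of errors above $u$, and put $t=\bar F_u(x)$. By Donsker's theorem, the difference of the two empirical excess tails, multiplied by $\{N_XN_Y/(N_X+N_Y)\}^{1/2}$, converges to $\mathbb B(t)$. The normalized integrand thus converges to $\mathbb B(t)^2/(4t)$, and the integrating measure to $2\,dt/t$. Finally, $n\tilde F(u)/N_X$ and $n\tilde G(u)/N_Y$ tend to one. ∎

### Proof of Theorem 2

We take independent errors. The first series has zero trend and error law $F$ under both hypotheses. We construct $G$ with $K_w(F,G)=a^2n^{o(1)}$, and two priors on $m_Y$. The law of the second series under $F$ and the first prior will approach, in total variation, its law under $G$ and the second prior.

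This is sufficient. Indeed, conditions (a)–(c) remain true when $a$ is multiplied by a small power of $n$, which absorbs the factor $n^{o(1)}$.

Fix a centred distribution $F_*$ with finite variance and a GP upper tail of shape $\xi$. If $\xi<0$, choose its density $f_*$ smooth and positive on $(-\infty,\tau)$, and proportional to $e^x$ near $-\infty$. Choose $u$ and $w$ so that (3) holds for $F_*$. Let $\psi\ne0$ be smooth, with compact support in $(0,1)$ and integral zero. For small $\theta$, the tail
$$\bar F^\theta(x)=\bar F_*(x)+\theta p\,\psi\{(x-u)/w\}$$
defines a centred distribution. Its variance is bounded, since $pw^2\to0$.

**Case (a).** Take $F=F_*$, $G=F^a$ and zero trends. Then $K_w\asymp a^2$. The chi-square divergence per observation is $O(pa^2)=o(1/n)$, so the two laws merge.

**Size of the change in the other cases.** Put $j=2$ in case (b). Take $\theta=1/\log n$ if $H^{(j)}/H$ is constant, and $\theta=0$ otherwise. The distributions constructed below satisfy, for each fixed $i$,
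$$p^{-1}w^i\bar F^{(i)}(u+wy)=H^{(i)}(y)+\theta\psi^{(i)}(y)+O(\log^{-2}n),\qquad-\tfrac32\le y\le\tfrac52,\tag{14}$$
$$\bar G^{(i)}=\bar F^{(i)}+a'w^j\bar F^{(i+j)}+O(pw^{-i}a^2)\qquad\text{on }[u-w,u+2w],\tag{15}$$
where $|a'|\asymp a$. They are centred, with variances tending to that of $F_*$. So they eventually belong to $\mathcal F_n(J,C)$, for a constant $C$ depending only on $J$ and $F_*$.

Let $Q=(H^{(j)}+\theta\psi^{(j)})/(H+\theta\psi)$. For $0\le y\le1$,
$$\log(\bar G_u/\bar F_u)(u+wy)=a'\{Q(y)-Q(0)+O(\log^{-2}n)\}.$$
If $\theta=0$, then $Q$ is a fixed non-constant function. Otherwise $H^{(j)}=c_0H$ for a constant $c_0$, and
$$Q-Q(0)=\theta\,(\psi^{(j)}-c_0\psi)/H+O(\theta^2).$$
The function $\psi^{(j)}-c_0\psi$ is not identically zero, because this linear differential equation has no non-zero solution with compact support. Both hazard rates have order $1/w$ on the window. Therefore $a^2/\log^2n\lesssim K_w\lesssim a^2$.

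Choose a smooth $B_0\ge0$, with compact support in $(-1,1)$ and positive on $[-1/2,1/2]$. Put $B=B_0/\{\sum_{l\in\mathbb Z}B_0(\cdot-l)^j\}^{1/j}$. Then
$$\sum_{l\in\mathbb Z}B(x-l)^j=1,\qquad B(0)=1.\tag{16}$$

**Case (b).** Let $\lambda=w\sqrt a$, so that $\lambda\ll n^{-\beta}$. Take $F=F^\theta$, and let $G$ be its convolution with the uniform law on $\{-\lambda,\lambda\}$. Then (14) and (15) hold with $a'=a/2$.

Under the null hypothesis, use the trend $\lambda\sum_t\zeta_tB(nx-t)$ with independent random signs $\zeta_t$. Its Hölder norm is $O(\lambda n^\beta)=o(1)$. Under the alternative, use the zero trend. The two laws of the observations are identical.

**Case (c): scales.** We may assume that (a) and (b) fail, so that $a\gtrsim\max(\eta,\Lambda_0)$. For a small $\gamma>0$, set
$$s_0=n^{-\gamma},\qquad\lambda=w(a/s_0)^{1/j},\qquad h=n\lambda^{1/\beta}.$$
If $\gamma$ is small enough, then $\lambda\ll w$, and the conditions $a\ll\Lambda_j$ and $a\ll V_j$ give respectively
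$$nh^{j-1}\lambda^{2j}\ll1,\qquad k(\lambda/w)^{2j}\,hw^2\ll1.\tag{17}$$
Since $a\gtrsim\eta$, the second bound implies $hw^2\ll1$. Since $a\gtrsim\Lambda_0$, we have $\lambda\gg w\sqrt a\gtrsim n^{-\beta}$, so $h\gg1$. It follows that $w\ll1$ and $\xi<0$.

**Case (c): the null distribution.** Let $\pi$ be the standard logistic density, which satisfies $|\pi^{(i)}|\lesssim\pi$ for each $i$. Let $F$ be the convolution of $F^\theta$ with the logistic law of scale $\sigma=w/\log^2n$. Its density satisfies $|f^{(i)}|\lesssim\sigma^{-i}f$.

To check (14), split $\bar F^\theta$ by a smooth cutoff supported in $y\in(-2,3)$ and equal to one on $[-7/4,11/4]$. Convolution changes the scaled derivatives of the inner part by $O(\sigma/w)$. The contribution of the outer part is smaller than every power of $n$.

For $g\ge0$, put $I_i(g)=\int(g^{(i)})^2/g$. We claim that, for each fixed $i\ge1$,
$$I_i(f)\preceq1+pw^{-2i}.\tag{18}$$
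Write the density of $F^\theta$ as $g_1+g_2$, with $g_1(x)=f_*(x)\chi\{(\tau-x)/w\}$. Here $0\le\chi\le1$ vanishes up to $2/|\xi|=(\tau-u)/w$ and equals one beyond $2/|\xi|+1$. Take for $\chi$ a high power of a smooth cutoff, so that $(\chi^{(l)})^2/\chi$ is bounded for $l\le i$. With $\alpha=-1/\xi$, we have $p\asymp w^\alpha$ and
$$I_i(g_1)\lesssim1+\int_w^1z^{\alpha-1-2i}\,dz\preceq1+pw^{-2i}.$$
Also $g_2\ge0$ and $\int g_2\lesssim p$. The functional $I_i$ is convex, homogeneous of degree one and translation invariant. Therefore $I_i(f)\le I_i(g_1)+O(p\sigma^{-2i})$, which proves (18).

**Case (c): a path between the hypotheses.** We gradually transfer a $j$-th cumulant between the trend and the errors. Fix an integer $i_0>1/\gamma$, and write $\partial$ for differentiation. For $0\le s\le s_0$, put
$$\pi_s=\sum_{i=0}^{i_0}\frac{s^i}{i!}(-\partial)^{ij}\pi,\qquad f_s=\sum_{i=0}^{i_0}\frac{(-s)^i}{i!}(-\lambda\partial)^{ij}f.$$
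Since $\lambda\ll\sigma$, both $\pi_s/\pi$ and $f_s/f$ are uniformly $1+O(s)$. Thus $\pi_s$ and $f_s$ are probability densities, and $f_s$ is centred because $j\ge2$. Moreover,
$$\partial_s\pi_s=(-\partial)^j\pi_s+O(s^{i_0}\pi),\qquad\partial_sf_s=-(-\lambda\partial)^jf_s+O(s^{i_0}f).\tag{19}$$
As $\lambda\le w\le1$, the bound (18) also holds for $f_s$. Let $G$ have density $f_{s_0}$. Since $s_0\lambda^j=aw^j$, (15) holds with $|a'|=a$.

Put $T=(\lambda\log^2n)^{-1/\beta}$, so that eventually $1\le T\le n$. At position $s$ on the path, use errors with density $f_s$ and the trend
$$m_\zeta(x)=\lambda\sum_{l=0}^{\lceil T\rceil}\zeta_lB(Tx-l),$$
where the $\zeta_l$ are independent with density $\pi_s$. Its Hölder norm is $O(\max_l|\zeta_l|/\log^2n)$, which tends to zero in probability. Conditioning the two end priors on $\mathcal H(\beta,L)$ therefore changes them by $o(1)$ in total variation.

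Let $\mathcal L_s(y,\zeta)=\prod_tf_s\{y_t-m_\zeta(t/n)\}$. The observations have density
$$q_s(y)=\int\mathcal L_s(y,\zeta)\prod_l\pi_s(\zeta_l)\,d\zeta.$$
Differentiate in $s$, use (19), and integrate by parts $j$ times in each $\zeta_l$. Up to a remainder of $L^1$ norm $O(ns_0^{i_0})=o(1)$,
$$\partial_sq_s=\int\Big\{\sum_l\partial_{\zeta_l}^j\mathcal L_s-\sum_t(-\lambda\partial_{y_t})^j\mathcal L_s\Big\}\prod_l\pi_s(\zeta_l)\,d\zeta.\tag{20}$$

On $\mathcal L_s$, the operator $\partial_{\zeta_l}$ acts as $-\lambda\sum_tB(Tt/n-l)\,\partial_{y_t}$. By (16), all derivatives that involve a single time cancel in (20). The expression in braces is therefore $\mathcal L_sS$, where
$$S=(-\lambda)^j\sum_\nu b_\nu\prod_{t:\,\nu_t>0}\frac{f_s^{(\nu_t)}}{f_s}(\varepsilon'_t),\qquad\varepsilon'_t=y_t-m_\zeta(t/n).$$
The multi-indices $\nu$ have total order $j$ and $r\ge2$ non-zero entries. The constants $b_\nu$ are bounded, and vanish unless all $r$ times lie under one bump. For each $r$, the number of remaining terms is $\preceq nh^{r-1}$.

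Each factor in these products is centred. Products on different sets of times are thus orthogonal, and each set supports a bounded number of multi-indices. By (18),
$$\mathbb ES^2\preceq\lambda^{2j}\sum_{r=2}^jnh^{r-1}\max_{\substack{j_1+\dots+j_r=j\\ j_i\ge1}}\ \prod_{i=1}^r(1+pw^{-2j_i}).$$
Expand the last product. A term containing $l\ge1$ factors $p$ is at most
$$p^lw^{-2(j-r+l)}=(p/w^2)^l\,w^{2r-2j}\le p\,w^{2(r-1)-2j},$$
because $w\le1$ and $p\le w^2$. Using (17), $h\ge1$ and $hw^2\le1$, we find
$$\mathbb ES^2\preceq\sum_{r=2}^j\Big\{nh^{r-1}\lambda^{2j}+k(\lambda/w)^{2j}(hw^2)^{r-1}\Big\}\ll1,$$
uniformly in $s$. Consequently
$$\|q_{s_0}-q_0\|_1\le\int_0^{s_0}\big\{(\mathbb ES^2)^{1/2}+o(1)\big\}\,ds\longrightarrow0.$$

In all three cases, $F$ and $G$ are obtained from $F_*$ by multiplying densities by $1+o(1)$, and by convolutions with bounded or logistic noise of scale at most $w/\log^2n$. Their excess tails, rescaled by $w$, therefore converge to the GP tail $H$. ∎

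### Proof of Theorem 3

Recall that $K_w\ge a^2$ implies $d(F,G)\gtrsim a$. If the trends are known and $a\gg\eta$, reject when the empirical value of $d$ exceeds $\sqrt{a\eta}$. By (13), both error probabilities tend to zero. Theorem 2(a) gives the converse.

If the trends are unknown, $w\gg\delta$ and $a\gg\rho$, use the corrected tails and the cutoff $\sqrt{a\rho}$. This test succeeds by Theorem 1 and (13). Together with Theorem 2(a), this proves statement 1. It also proves the upper bound in statement 3.

For $j\ge2$ and $a>0$, put $h=n(wa^{1/j})^{1/\beta}$. The definitions give the identities
$$ka^2hw^2=(a/V_j)^{2+1/(j\beta)},\qquad ka^2(hw^2)^{j-1}=\frac p{w^2}\,(a/\Lambda_j)^{2+(j-1)/(j\beta)}.\tag{21}$$
Take $a=\eta$ and recall that $p\ll w^2$. If $\eta\preceq\Lambda_j$, the second identity gives $hw^2\ll1$. The first then yields
$$\eta\preceq\Lambda_j\quad\Longrightarrow\quad\eta\ll V_j.\tag{22}$$

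Suppose that $\xi<\xi^*$. By (2), either $\eta\ll\Lambda_0$, or $\eta\ll\Lambda_j$ for some $j\ge2$. By (22), Theorem 2 applies to $a=\eta n^c$ for a small $c>0$. An estimator satisfying (8) uniformly would detect these changes by the test above, so none exists. This proves statement 2.

Taking $j=2$ and $a=\Lambda_2$ in (21) gives $\Lambda_2\ll V_2$. The lower bound in statement 3 now follows from Theorem 2.

Finally, consider a boundary point with $\beta\ge1/4$ and $\kappa_\infty<\kappa<\kappa_2$. There $w\gg\delta$. Since $\Lambda_j\le(\delta/w)^j$, only finitely many indices matter near this point. Those with $\Lambda_j\asymp\eta$ satisfy $\Lambda_j\ll V_j$ by (22), and the others satisfy $\Lambda_j\ll\eta$. These strict inequalities between exponents persist in a neighbourhood, so statement 3 applies there.

By Proposition 2, each $j\ge2$ is the only maximizing index along one side of the boundary. Just below that side, $\rho\asymp\Lambda_j\gg\eta$. This proves statement 4. ∎
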